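\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\osc}{osc}

\title{An Exact Threshold for Containment Control of Identical Linear Agents Under Directed Graphs and Communication Blackouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Containment control is studied on a fixed directed graph when each follower uses the most recent packet from each neighbor and the communication blackouts have an unknown, arbitrarily large bound. The followers are identical, and each local loop is a stable, strictly proper, scalar linear system with unit static gain. We associate with this loop a number $\rr\ge1$, called its blackout radius. Let $\lambda<1$ be the spectral radius of the normalized adjacency matrix of the followers. If $\lambda\rr<1$, containment holds for all bounded blackouts and all vanishing disturbances and leader velocities. If $\lambda\rr>1$, a periodic packet schedule causes exponential divergence, for every sufficiently small sampling period. The case of equality is not decided. The radius can be smaller than the input-to-output stability gain by an arbitrarily large factor, but the two coincide for loops of order at most two. This gives the critical damping, in closed form, for double integrators whose leaders approach a common velocity. Finally, containment holds on all leader-rooted graphs if and only if no chain of followers can overshoot a step, and we prove that some loops with a sign-changing impulse response have this property.
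\end{abstract}

\section{Introduction}

Containment control asks a group of followers to enter the convex hull of a group of leaders using only local information \cite{ji,mei}. In practice, this information travels in packets that may be delayed, lost, or reordered. The usual remedy is to number the packets and to use the most recent one. Since neither the graph nor the quality of the links is known to the agents, one would like to know which local dynamics tolerate communication blackouts of arbitrary bounded length.

Abdessameud, Polushin and Tayebi \cite{apt} gave a sufficient condition. They proved containment on every directed graph rooted at the leaders when each local loop is a cascade of first-order lags. For double integrators, this means that the feedback gains must give real poles. The proof applies the small-gain theorem of \cite{apt14}, using the fact that such a cascade has a nonnegative impulse response $g$, and hence an input-to-output stability (IOS) gain $\|g\|_1$ equal to one. Cooperative output regulation was later treated under similar communication constraints \cite{at}. These results do not tell whether the conditions are needed. They also make no use of the order of the packets, since the supremum norm does not detect it.

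Sharper results are known for other communication models. For constant delays, frequency-domain methods apply \cite{lee,munz,barkai}. For positive systems, there are necessary and sufficient conditions with time-varying delays \cite{briat}. Absolute-value conditions are exact for asynchronous linear iterations \cite{cm} and sufficient for delayed nonlinear networks \cite{reber}. The converse small-gain theorems of \cite{do,shamma} allow general perturbation operators, most of which no communication link can realize. For delays and sampling intervals with a given bound, sufficient conditions appear in \cite{kao,cantoni,stein}. In particular, Steinberger and Horn \cite{stein} obtain larger admissible delays when packets are numbered. Their conditions depend on the delay bound.

The main contribution of this paper is the exact threshold, apart from the critical value itself, for the communication model of \cite{apt} with identical linear followers. We measure signals in a norm that counts their oscillations. An ordered link can delay, compress, or erase oscillations, but it cannot duplicate them, so it is nonexpansive in this norm. We prove that the resulting small-gain condition is lossless (Theorem~\ref{thm:main}), and we evaluate it for the double-integrator controller of \cite{apt} (Corollary~\ref{cor:di}). We then characterize the loops that work on every graph (Theorem~\ref{thm:free}). One might expect these to be exactly the loops with $g\ge0$. This is true up to order two, and it is true for delays that need not preserve order. Theorem~\ref{thm:sign} shows that it is false in general. We know of no earlier exact delay-independent criterion for ordered links that covers arbitrary scalar linear loops.

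Some of our tools come from other areas. The norm is built from Chanturiya's modulus of variation \cite{chanturiya}. The decomposition into staircases in Appendix~A follows the interpolation arguments of \cite{px,hhk}. The extremal norm in the proof of Theorem~\ref{thm:main} is the construction of Rota and Strang \cite{rs}, and Lemma~\ref{lem:radius}(i) is an analogue of the finite-dimensional formula of Berger and Wang \cite{bw}.

\section{Background and Problem Formulation}

We write $\rho(\cdot)$ for the spectral radius, $|\cdot|$ for the Euclidean norm, and $|\cdot|_1$ for the $\ell^1$ norm. For functions, $\|\cdot\|_p$ is the $L^p$ norm, $\TV$ is the total variation, and $\osc$ is the supremum minus the infimum. The indicator of a set $E$ is $\one_E$.

\subsection{Graph theory background}

Agents $1,\dots,m$ are followers and agents $m+1,\dots,n$ are leaders. The weight $a_{ij}\ge0$ is positive when follower $i$ receives data from agent $j\ne i$. Leaders receive no data.

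\begin{assumption}\label{as:graph}
Every follower can be reached from some leader along a directed path.
\end{assumption}

Put $P_{ij}=a_{ij}/\sum_k a_{ik}$ for $i\le m$ and $j\le n$, and let
\[
P=[P_{ij}]_{i,j\le m},\qquad \lambda=\rho(P).
\]
Under Assumption~\ref{as:graph}, $\lambda<1$. Given leader positions $\eta_j$, the equations
\begin{equation}\label{eq:target}
\eta^c_i=\sum_{j=1}^nP_{ij}\eta^c_j\quad(i\le m),\qquad \eta^c_j=\eta_j\quad(j>m)
\end{equation}
have a unique solution, and each $\eta_i^c$ is a fixed convex combination of the leader positions \cite{mei}.

\subsection{Communication process}

Let $\theta_{ij}(t)$ be the instant at which the data of agent $j$ used by agent $i$ at time $t$ were sampled. We call the collection $(\theta_{ij})$ a \emph{schedule}.

\begin{assumption}\label{as:comm}
Each $\theta_{ij}$ is nondecreasing, and $t-T^*\le\theta_{ij}(t)\le t$ for some $T^*>0$ and all $t\ge0$.
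\end{assumption}

Monotonicity expresses that outdated packets are discarded. The blackout bound $T^*$ is unknown to the agents. A \emph{packet schedule with sampling period $T$} is one in which each $\theta_{ij}$ is piecewise constant with values in $T\mathbb Z$. This is the process considered in \cite{apt}.

\subsection{Problem statement}

Consider the network
\begin{equation}\label{eq:net}
\begin{aligned}
\dot x_i&=Ax_i+B\sum_{j=1}^nP_{ij}\,\eta_j(\theta_{ij}(t))+\Phi_i,\qquad \eta_i=Cx_i, && i\le m,\\
\dot\eta_j&=\Psi_j, && j>m,
\end{aligned}
\end{equation}
where $\Phi_i$ and $\Psi_j$ are perturbations. Positions are scalar. Vector positions are treated one coordinate at a time. The initial data consist of the states at $t=0$ and bounded Borel histories of the positions on $[-T^*,0)$.

\begin{assumption}\label{as:agent}
The matrix $A$ is Hurwitz and $-CA^{-1}B=1$.
\end{assumption}

The impulse response $g(t)=Ce^{At}B\,\one_{[0,\infty)}(t)$ of the local loop then has integral one. We write $Gu=g*u$ and $s(t)=\int_{-\infty}^tg$, and we let $\hat g$ be the frequency response.

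\begin{definition}
The network achieves \emph{robust containment} if the following hold for every $T^*$, every schedule satisfying Assumption~\ref{as:comm}, and all initial data. If the perturbations are bounded, then $\eta_i-\eta_i^c$ and $\dot x_i$ are bounded for $i\le m$. If the perturbations also tend to zero, then so do $\eta_i-\eta_i^c$ and $\dot x_i$.
\end{definition}

This is the property established in \cite[Lemma~2]{apt} for cascades of first-order lags, and the theorems of \cite{apt} on moving leaders are derived from it. Our objective is to determine when it holds.

\section{Technical Lemmas}

Let $\mathcal V$ be the space of functions $u:\R\to\R$ that vanish on some left half-line and satisfy
\begin{equation}\label{eq:norm}
\|u\|:=\sup_{M\ge1}\ \sup_{t_0\le\dots\le t_M}\ \frac1{\sqrt M}\sum_{k=1}^M|u(t_k)-u(t_{k-1})|<\infty .
\end{equation}
Such functions have one-sided limits, and $\|u\|_\infty\le\|u\|\le\TV(u)$. A \emph{retiming} is an operator $\Theta u=u\circ\theta$, where $\theta$ is nondecreasing and $\theta(t)-t$ is bounded. Clearly $\|\Theta u\|\le\|u\|$ and $\|Gu\|\le\|g\|_1\|u\|$. A \emph{chain} of length $q\ge0$ is an operator
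\[
W=\Theta_qG\,\Theta_{q-1}\cdots\Theta_1G\,\Theta_0
\]
in which the $\Theta_k$ are retimings. Up to a time shift, it describes $q$ followers in series joined by ordered links. Let $\gamma_q$ be the supremum of the norms on $\mathcal V$ of all chains of length $q$. This sequence is submultiplicative.

\begin{definition}
The \emph{blackout radius} of the loop is $\rr=\lim_q\gamma_q^{1/q}=\inf_{q\ge1}\gamma_q^{1/q}$.
\end{definition}

Chains have a finite-dimensional counterpart. For $c\in\R^N$, put $(\nabla c)_l=c_l-c_{l-1}$ with $c_0=0$. The \emph{staircase} with values $c$ and jump times $\tau_1\le\dots\le\tau_N$ is $u=\sum_l(\nabla c)_l\one_{[\tau_l,\infty)}$. The samples of $Gu$ at times $t_1\le\dots\le t_M$ form the vector $Sc$, where
\begin{equation}\label{eq:stage}
S=R\nabla,\qquad R_{kl}=s(t_k-\tau_l).
\end{equation}
We call $S$ a \emph{stage matrix}. Let $\mathcal S_q$ be the set of all products of $q$ stage matrices of compatible sizes.

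\begin{lemma}\label{lem:radius}
Under Assumption~\ref{as:agent}, the following hold.
\begin{itemize}
\item[(i)] $\rr=\sup\{\rho(S)^{1/q}:\ q\ge1,\ S\in\mathcal S_q\text{ square}\}$.
\item[(ii)] $\rr^q\le\gamma_q\le(216+48q\log_2\|g\|_1)\,\rr^q$ for all $q\ge1$.
\item[(iii)] $1\le\|\hat g\|_\infty\le\rr\le\|g\|_1$, and $\rr=\|g\|_1$ if the loop has order at most two.
\end{itemize}
Moreover, for every $\epsilon>0$ some loop satisfying Assumption~\ref{as:agent} has $\rr<1+\epsilon$ and $\|g\|_1>1/\epsilon$.
\end{lemma}
\begin{proof} See Appendix~A. \end{proof}

The second lemma does not involve the loop. It provides a bounded family of paths in which any arc can be traded for a small oscillation of arbitrarily large total variation. A \emph{path} is a continuous piecewise monotone function on a compact interval of positive length.

\begin{lemma}\label{lem:paths}
There exist $\delta>0$ and families of paths $\mathcal F$ and $\mathcal Z=-\mathcal Z$ with the following properties.
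\begin{itemize}
\item[(i)] The paths in $\mathcal F$ are defined on $[0,1]$ and are uniformly bounded. One of them is nondecreasing from $0$ to $1$.
\item[(ii)] The total variation is unbounded on $\mathcal Z$.
\item[(iii)] Let $f\in\mathcal F$, $Z\in\mathcal Z$, and $D=\osc_{[a,b]}f>0$. There are a number $h$ between $f(a)$ and $f(b)$ and a path $\tilde f\in\mathcal F$ that equals $f$ outside $(a,b)$ and, on some subinterval of $[a,b]$, is an increasing reparametrization of $h+\delta DZ$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix~B. \end{proof}

\section{Containment Control of Linear Agents}

The graph and the local dynamics enter the threshold through one number each.

\begin{theorem}\label{thm:main}
Consider the network \eqref{eq:net} under Assumptions~\ref{as:graph} and \ref{as:agent}.
\begin{itemize}
\item[(a)] If $\lambda\rr<1$, the network achieves robust containment.
\item[(b)] If $\lambda\rr>1$, there is a bound $T^*$ with the following property. For every sufficiently small $T>0$, some periodic packet schedule with sampling period $T$ satisfies Assumption~\ref{as:comm} and gives
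\[
\limsup_{t\to\infty}\ t^{-1}\log\max_i|\eta_i(t)|>0
\]
for some initial data, with zero perturbations and all leaders at the origin. The schedule can be taken the same on all links.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Choose $\rr'>\rr$ and $\lambda'>\lambda$ with $\lambda'\rr'<1$, and a positive vector $v$ with $Pv\le\lambda'v$. Define
\[
\|u\|_*=\sup\{(\rr')^{-q}\|Wu\|:\ q\ge0,\ W\text{ a chain of length }q\}.
\]
This norm is equivalent to \eqref{eq:norm}. It satisfies $\|\Theta u\|_*\le\|u\|_*$ and $\|Gu\|_*\le\rr'\|u\|_*$.

Consider first the unforced system
\begin{equation}\label{eq:hom}
\dot z_i=Az_i+B\sum_{j\le m}P_{ij}\,y_j(\theta_{ij}(t)),\qquad y_i=Cz_i,\qquad t\ge t_0.
\end{equation}
Put $\mathcal N(t)=|z(t)|+\sup_{[t-T^*,t]}|y|$, and normalize $\mathcal N(t_0)=1$. The constants implied by $O(\cdot)$ below may depend on $T^*$, but not on $t_0$ or on the schedule.

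By Gronwall's inequality, $z$ and $\dot z$ are $O(1)$ on $[t_0,t_1]$, where $t_1=t_0+T^*$. Let $\bar y_i=y_i\one_{[t_0,\infty)}$. Let $\Theta_{ij}$ be the retiming given by $\theta_{ij}(t)$ for $t\ge t_1$ and by $t-T^*$ for $t<t_1$. Then
\begin{equation}\label{eq:fix}
\bar y_i=f_i+G\sum_{j\le m}P_{ij}\Theta_{ij}\bar y_j,\qquad
f_i=y_i\one_{[t_0,t_1)}+Ce^{A(t-t_1)}z_i(t_1)\one_{[t_1,\infty)},
\end{equation}
and $\TV(f_i)=O(1)$. The $m$-tuples in $\mathcal V$ that vanish before $t_0$ form a Banach space under the norm $\max_i\|\bar y_i\|_*/v_i$. On this space, the right side of \eqref{eq:fix} is a contraction with constant $\lambda'\rr'$. Its fixed point is $\bar y$, because \eqref{eq:fix} has only one locally bounded solution vanishing before $t_0$. Hence $\|\bar y_i\|=O(1)$, and $\mathcal N(t)=O(1)$ for all $t\ge t_0$.

Take $K$ consecutive windows of length $T^*+L$, starting at $t_1$. The oscillations of $y_i$ over these windows sum to at most $\sqrt{2K}\,\|\bar y_i\|$. On one window, therefore, every $y_i$ has oscillation $O(K^{-1/2})$. Let $t_2$ be its right end and let $d=y(t_2)$. On $[t_2-L,t_2]$, the input of follower $i$ is $(Pd)_i+O(K^{-1/2})$. Thus
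\[
z_i(t_2)=-A^{-1}B(Pd)_i+O(\epsilon),\qquad \epsilon=K^{-1/2}+|e^{AL}|.
\]
Multiplying by $C$ gives $(I-P)d=O(\epsilon)$. Since $\lambda<1$, we obtain $\mathcal N(t_2)=O(\epsilon)$. For fixed large $K$ and $L$, this is at most $1/2$. Hence \eqref{eq:hom} is exponentially stable, uniformly in $t_0$.

Now let $z_i=x_i+A^{-1}B\eta_i^c$, so that $y_i=\eta_i-\eta_i^c$. By \eqref{eq:target}, these errors satisfy \eqref{eq:hom} for $t\ge T^*$ with the additional forcing term
\[
\Phi_i+A^{-1}B\dot\eta_i^c+B\sum_{j=1}^nP_{ij}\big(\eta_j^c(\theta_{ij}(t))-\eta_j^c(t)\big).
\]
This term is $O(|\Phi(t)|+\sup_{[t-T^*,t]}|\Psi|)$. Variation of constants gives the required conclusions for $z_i$, and then for $\dot z_i$ and $\dot x_i$.

(b) By Lemma~\ref{lem:radius}(i), some square product $S=S_q\cdots S_1$ of stage matrices has $\lambda^q\rho(S)>1$. After a small perturbation and a translation, the jump times and the sampling times of each stage are positive and strictly increasing. Let $v\ge0$ be a nonzero vector with $Pv=\lambda v$. If all links use the same $\theta$, then $x_i=v_ix$ solves \eqref{eq:net} whenever
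\[
\dot x=Ax+\lambda B\,\eta(\theta(t)),\qquad\eta=Cx.
\]

Divide time into slots of length $L$, where $L/2$ exceeds all the stage times, and assign $S_1,\dots,S_q$ to the slots cyclically. At the start of a slot, the state is $x$, the receiver holds a value $b$, and samples $c_1,\dots,c_N$ from the previous slot are in transit. In the local time of the slot, deliver $c_l$ at $\tau_l$ and take new samples $c'_k=\eta(t_k)$. At time $L/2$, deliver the sample $Cx$ taken at the start of the slot. Drop all other packets. The sampling instants in use are then nondecreasing, and their age never exceeds $2L$.

A slot with stage matrix $S_k$ acts linearly on $(x,b,c)$:
\[
x'=-\lambda A^{-1}BCx+o(1),\qquad b'=Cx,\qquad c'=\lambda S_kc+F_k(x,b).
\]
Here $F_k$ is linear and independent of $L$, and $o(1)$ is a linear map that tends to zero as $L\to\infty$. The map over $q$ slots therefore tends to a block triangular matrix with diagonal block $\lambda^qS$. Fix $L$ so large that its spectral radius exceeds one. By continuity, this persists when all times are rounded to $T\mathbb Z$ with $T$ small, and we may take $T^*=3L$. The initial vector $(x,b,c)$ is arbitrary, so some solution grows exponentially. Since $A$ is Hurwitz, so does its output.
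\end{proof}

\begin{remark}\label{rem:order}
The IOS small-gain condition for \eqref{eq:net} is $\lambda\|g\|_1<1$. By Lemma~\ref{lem:radius}, it can be conservative by an arbitrarily large factor. The gap is due to the order of the packets. Suppose that $\theta$ need not be monotone and that $1<\mu<\lambda\|g\|_1$. Switching between two past samples $\pm a$ reproduces the sign pattern of $g$ over a long interval, and then the opposite pattern. This produces samples $\pm\mu a$, and repetition gives divergence with bounded delays.
\end{remark}

\section{Containment Control of Double-Integrators}

Consider agents $\dot p_i=v_i$, $\dot v_i=\Gamma_i$. Suppose that the accelerations of the leaders are bounded and tend to zero, and that their velocities tend to a common value $v_d$. The followers use the controller of \cite{apt}, with common gains $k_p,k_d,L_p>0$:
\begin{equation}\label{eq:ctrl}
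\begin{aligned}
\Gamma_i&=-k_d(v_i-\hat v_i)-k_p\Big(p_i-\sum_jP_{ij}\big[p_j(\theta_{ij})+(t-\theta_{ij})\hat v_j(\theta_{ij})\big]\Big),\\
\dot{\hat v}_i&=-L_p\Big(\hat v_i-\sum_jP_{ij}\hat v_j(\theta_{ij})\Big).
\end{aligned}
\end{equation}
Here $\hat v_j=v_j$ for the leaders, and the ages $t-\theta_{ij}$ are known from time stamps. The case $k_d^2\ge4k_p$ is covered in \cite{apt}. The following result treats the remaining gains.

\begin{corollary}\label{cor:di}
Suppose that Assumption~\ref{as:graph} holds and $k_d^2<4k_p$. Put
\[
\lambda^*=\tanh\frac{\pi k_d}{2\sqrt{4k_p-k_d^2}} .
\]
If $\lambda<\lambda^*$, then $p_i-p_i^c\to0$ and $v_i\to v_d$ for every schedule satisfying Assumption~\ref{as:comm} and all initial data, where $p^c$ is defined as in \eqref{eq:target}. If $\lambda>\lambda^*$, the positions can diverge as in Theorem~\ref{thm:main}(b).
\end{corollary}

\begin{proof}
The observer in \eqref{eq:ctrl} has the form \eqref{eq:net} with $g\ge0$, so its radius is one. Thus $\hat v_i$ is bounded and tends to $v_d$. The variables $p_i-v_dt$ then satisfy \eqref{eq:net} with bounded vanishing perturbations and
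\[
g(t)=\frac{k_p}{\omega}e^{-k_dt/2}\sin\omega t,\qquad \omega=\tfrac12\sqrt{4k_p-k_d^2}.
\]
The lobes of $g$ have areas $(1+r)r^k$, $k\ge0$, where $r=e^{-\pi k_d/(2\omega)}$. By Lemma~\ref{lem:radius}(iii), $\rr=(1+r)/(1-r)=1/\lambda^*$. Now apply Theorem~\ref{thm:main}. For the divergence, take $v_d=0$ and $\hat v\equiv0$.
\end{proof}

In particular, the real-root condition of \cite{apt} is necessary for \eqref{eq:ctrl} to work on all graphs and all schedules. On any given graph, it can be relaxed.

\section{Topology-Free Containment Control}

Call a loop \emph{topology-free} if \eqref{eq:net} achieves robust containment on every graph satisfying Assumption~\ref{as:graph}. This property is equivalent to a transient property of followers in series.

\begin{theorem}\label{thm:free}
Under Assumption~\ref{as:agent}, the following are equivalent.
\begin{itemize}
\item[(a)] The loop is topology-free.
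\item[(b)] $\rr=1$.
\item[(c)] $0\le W\one_{[0,\infty)}\le1$ for every chain $W$.
\end{itemize}
For loops of order at most two, they are also equivalent to $g\ge0$.
\end{theorem}

\begin{proof}
Two followers that listen to each other and to one leader realize every $\lambda\in(0,1)$. Hence (a) and (b) are equivalent by Theorem~\ref{thm:main}. Below we use the relations (A1) and (A2) between chains and matrices, proved in Appendix~A.

Suppose (c) holds. By (A1), the entries of $S\nabla^{-1}$ lie in $[0,1]$ for every $q$ and every $S\in\mathcal S_q$. Every square $S$ is therefore power bounded, and Lemma~\ref{lem:radius} gives (b).

Suppose (b) holds, and let $y=(W\one_{[0,\infty)})(t_0)$ for a chain of length $q\ge1$. Apply $W$ to staircases with jumps at $-L$ and $0$, and sample at $t_0$ and $L$. We have $(W\one_{[\tau,\infty)})(t)\to1$ as $t-\tau\to\infty$. So, as $L\to\infty$, the resulting matrix tends to
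\[
\begin{bmatrix}1-y&y\\0&1\end{bmatrix}.
\]
By (A2), this matrix and the $1\times1$ matrix $[y]$ are limits of matrices in $\mathcal S_q$. Lemma~\ref{lem:radius}(i) gives $|1-y|\le1$ and $|y|\le1$, which is (c).

The last assertion follows from Lemma~\ref{lem:radius}(iii).
\end{proof}

If $g$ changes sign, a single follower leaves the range of some input signals. The next theorem shows that the network may nevertheless be unable to exploit this.

\begin{theorem}\label{thm:sign}
For all $\ell,\beta,\mu>0$ there is $\nu>0$ with the following property. A loop satisfying Assumption~\ref{as:agent} is topology-free if, for some $\sigma$,
\[
g(t)\ge\begin{cases}-\mu,&|t-\sigma|\le\nu,\\ \beta,&\nu<|t-\sigma|\le\ell,\\ 0,&|t-\sigma|>\ell.\end{cases}
\]
In particular, there are topology-free loops whose impulse response changes sign.
\end{theorem}

\begin{proof}
Let $\mathcal F$, $\mathcal Z$ and $\delta$ be given by Lemma~\ref{lem:paths}. Let $\mathcal K_N\subset\R^N$ be the closed convex hull of the vectors $(f(\xi_1),\dots,f(\xi_N))$ with $f\in\mathcal F$ and $\xi_1\le\dots\le\xi_N$. Call a signal \emph{admissible} if each ordered $N$-tuple of its samples lies in $\mathcal K_N$, for every $N$. Translates and averages of admissible signals are admissible. So is $f\circ\xi$, for $f\in\mathcal F$ and any nondecreasing $\xi:\R\to[0,1]$.

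We claim that $Gu$ is admissible whenever $u=f\circ\xi$ and $\xi$ takes finitely many values. By linearity, the claim shows that $(0,c)\in\mathcal K_{N+1}$ implies $(0,Sc)\in\mathcal K_{M+1}$ for every stage matrix $S$. The sets $\mathcal K_N$ are bounded and contain the vectors $(0,\dots,0,1,\dots,1)$. Hence every square product of stage matrices is power bounded, so $\rr=1$ and Theorem~\ref{thm:free} applies.

To prove the claim, translate $g$ so that $\sigma=0$. Take $\nu\le\beta\ell/(8(\mu+\beta))$, and put
\[
\psi=(\mu+\beta)\Big(\frac{4\nu}{\ell}\one_{[-\ell/4,\ell/4]}-\one_{[-\nu,\nu]}\Big).
\]
Then $\int\psi=0$, $\|\psi\|_1\le4\nu(\mu+\beta)$ and $\TV(\psi)\le4(\mu+\beta)$. Moreover,
\[
g=g_1+\tfrac\beta2\one_{[-\ell,\ell]}+\psi,\qquad g_1\ge0,\qquad \int g_1=1-\alpha,\qquad\alpha=\beta\ell.
\]
For $\zeta\in[0,\ell)$, divide $\R$ into cells $[\zeta+k\ell,\zeta+(k+1)\ell)$. On each cell, let $m_\zeta$ be the mean of the values of $u$ at its two ends. Let $\chi_\zeta$ be the tent function of height one supported on the middle half of each cell. Averaging over $\zeta$ turns $m_\zeta$ into $(2\ell)^{-1}\one_{[-\ell,\ell]}*u$ and $\chi_\zeta$ into $1/4$. Therefore
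\[
Gu=g_1*u+\frac\alpha\ell\int_0^\ell(m_\zeta+w_\zeta)\,d\zeta,\qquad w_\zeta=\frac4\alpha\chi_\zeta\,(\psi*u).
\]
It suffices to show that each $m_\zeta+w_\zeta$ is admissible.

Fix $\zeta$ and a cell. Let $a$ and $b$ be the values of $\xi$ at its ends, and let $D=\osc_{[a,b]}f$. On this cell, $w_\zeta$ depends only on the values of $u$ in the cell, and it is unchanged if a constant is added to $u$. So $w_\zeta=0$ there if $D=0$. If $D>0$, the continuous function $\tilde w=4w_\zeta/(\delta D)$ satisfies, on the cell,
\[
\|\tilde w\|_\infty\le c_0\nu,\qquad\TV(\tilde w)\le c_0,
\]
where $c_0$ depends only on $\ell,\beta,\mu$.

Fix $Z\in\mathcal Z$ with $\TV(Z)\ge2c_0$. Let $d_1,\dots,d_k>0$ be the heights of its maximal monotone arcs, and require $\nu\le\min_id_i/(2c_0)$. Cut the cell into $k$ consecutive intervals such that $\tilde w$ has variation at most $d_i/2$ on the $i$th. By the Jordan decomposition, on that interval each of $\tilde w$ and $-\tilde w$ is a difference of two nondecreasing functions with values in $[0,d_i]$. Reading these functions along the $i$th arc of $Z$, we obtain nondecreasing maps $\xi',\xi''$ on the cell with
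\[
\tilde w=Z\circ\xi'-Z\circ\xi''.
\]

Only finitely many cells have $D>0$, and their intervals $(a,b)$ are disjoint. Apply Lemma~\ref{lem:paths}(iii) successively to all of them with $Z$, and call the resulting levels $h'$. Starting again from $f$, do the same with $-Z$, and call the levels $h''$. Consider the four signals given on these cells by
\[
h'+\delta D\,Z\circ\xi',\qquad h''-\delta D\,Z\circ\xi'',\qquad 2m_\zeta-h',\qquad 2m_\zeta-h'',
\]
and by $m_\zeta$ on the other cells. The first two are obtained by reading the two modified paths in order. The last two are obtained by reading $f$ in order, since their values lie between $f(a)$ and $f(b)$. All four are admissible, and their mean is $m_\zeta+w_\zeta$. This proves the claim. Example~2 below supplies loops that change sign.
\end{proof}

By Remark~\ref{rem:order}, each such sign-changing loop diverges on some graph under bounded delays that do not preserve order.

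\begin{remark}
Suppose the followers use different loops from a finite family, each satisfying Assumption~\ref{as:agent}. Define chains and stage matrices using all members of the family. Then Lemma~\ref{lem:radius}(i) and Theorem~\ref{thm:main}(a) hold with the same proofs. The sets $\mathcal K_N$ do not depend on the loop, and they are preserved when $g\ge0$. Thus the loops of Theorem~\ref{thm:sign} can be mixed with one another, and with those of \cite{apt}, on any graph satisfying Assumption~\ref{as:graph}.
\end{remark}

\section{Examples}

\noindent\emph{Example 1}: For the graph with six followers and four leaders used in \cite{apt}, the nonzero entries of $P$ are
\[
P_{13}=P_{23}=P_{65}=\tfrac12,\qquad P_{31}=P_{34}=\tfrac14,\qquad P_{43}=P_{45}=P_{46}=P_{56}=\tfrac13 .
\]
The nonzero eigenvalues are $\pm\sqrt{5/24}$ and $\pm\sqrt{1/6}$, so $\lambda=\sqrt{5/24}$. By Corollary~\ref{cor:di}, the critical value of the damping ratio $k_d/(2\sqrt{k_p})$ is
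\[
\frac{l}{\sqrt{\pi^2+l^2}}\approx0.299,\qquad l=\ln\frac{1+\lambda}{1-\lambda}.
\]
The condition of \cite{apt} requires a damping ratio of at least one.

\medskip
\noindent\emph{Example 2}: Let
\[
g_k(t)=c_ke^{-t}\Big[1-2\big(4e^{-t}(1-e^{-t})\big)^k\Big],\qquad t\ge0,
\]
where $c_k$ makes the integral equal to one. For large $k$ we have $1\le c_k\le2$. As a finite sum of decaying exponentials, $g_k$ has a realization satisfying Assumption~\ref{as:agent}. It is negative at $\ln2$, and the bracket tends to one uniformly outside any neighborhood of $\ln 2$. Theorem~\ref{thm:sign} therefore applies for all large $k$, with $\sigma=\ln2$, $\ell=1/2$, $\beta=1/8$ and $\mu=2$. The order $k$ that our proof requires is enormous, so this example establishes existence only.

\section{Conclusion}

For identical linear followers that discard outdated packets, containment under arbitrary bounded blackouts is governed by the product of a graph eigenvalue and the blackout radius of the local loop. The IOS small-gain condition gives the correct threshold up to order two. At higher orders it can be arbitrarily conservative, and a nonnegative impulse response is not needed even for topology-free containment. We have not treated the critical case $\lambda\rr=1$, the exact threshold for a prescribed sampling period, or the exact threshold for non-identical followers.

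\appendix

\section{Proof of Lemma~\ref{lem:radius}}

\emph{Chains and matrices.} We record two relations.
\begin{itemize}
\item[(A1)] Every $S\in\mathcal S_q$ is the matrix that maps the values of a staircase $u$ to samples of $Wu$, for some chain $W$ of length $q$.
\item[(A2)] For every chain of length $q\ge1$ and all jump and sampling times, this matrix is a limit of matrices in $\mathcal S_q$.
\end{itemize}
For (A1), note that sampling and holding over a bounded time interval is performed by a retiming. By causality of $G$, later values do not matter. For (A2), the retiming $\Theta_0$ only moves the jump times, up to a null set, and $\Theta_q$ only moves the sampling times. Replace each other $\Theta_jy$ by the staircase with jump times $l/k$ and values $y(\theta_j(l/k))$, for $|l|\le k^2$. This gives a matrix in $\mathcal S_q$. Each $\theta_j$ is continuous almost everywhere, and $G$ turns bounded almost everywhere convergence into locally uniform convergence. Induction on $j$ gives convergence as $k\to\infty$.

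Let $\hat\rr$ be the supremum in (i). By (A1), the entries of $Sc$ are at most $\gamma_q|\nabla c|_1$ in modulus for $S\in\mathcal S_q$. Applying this to powers gives $\hat\rr\le\rr$.

\medskip
\emph{From gain to eigenvalues.} Let $S\in\mathcal S_q$ be an $M\times N$ matrix, and let $\beta$ be the maximum of $|\nabla Sc|_1$ over $c\in[-1,1]^N$. We claim that
\begin{equation}\label{eq:flat}
\beta\le4\hat\rr^{\,q}\sqrt{MN}.
\end{equation}
Assume $\beta>0$. Write $X^\flat$ for the transpose of $X$ with the order of rows and columns reversed. Then $\nabla^\flat=\nabla$. If $R$ has the form in \eqref{eq:stage}, so does $R^\flat$, with jump times $-t_k$ and sampling times $-\tau_l$. Since $\nabla S=\nabla R_q\nabla\cdots R_1\nabla$, it follows that $(\nabla S)^\flat=\nabla S'$ for some $S'\in\mathcal S_q$. The operation $\flat$ preserves the norm from $\ell^\infty$ to $\ell^1$. So there are $c\in[-1,1]^N$ and $c'\in[-1,1]^M$ with
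\[
|\nabla Sc|_1=|\nabla S'c'|_1=\beta.
\]

Put $a=\beta/(2M)$, and let $y$ be the continuous output of the last stage of $S$ when the first input is $c$. Since $\sum_k\lfloor|(\nabla Sc)_k|/a\rfloor\ge M$, there are $M$ non-overlapping time intervals over each of which $y$ changes by $\pm a$. In the $k$th interval, choose times $t_k^\pm$ with $y(t_k^+)-y(t_k^-)=ac'_k$. Using these as the final sampling times gives $S_\pm\in\mathcal S_q$ with
\[
(S_+-S_-)c=\frac{\beta}{2M}\,c'.
\]
In the same way, $(S'_+-S'_-)c'=\frac{\beta}{2N}c$ for some $S'_\pm\in\mathcal S_q$. Thus $X=(S'_+-S'_-)(S_+-S_-)$ has the eigenvalue $\beta^2/(4MN)$. The power $X^k$ is a signed sum of $4^k$ matrices in $\mathcal S_{2qk}$, so $|\operatorname{tr}X^k|\le N4^k\hat\rr^{\,2qk}$. Since $\rho(X)=\limsup_k|\operatorname{tr}X^k|^{1/k}$, we obtain \eqref{eq:flat}.

\medskip
\emph{From staircases to all signals.} Let $W$ be a composition of retimings and $L^1$ convolutions in which a convolution acts first. Suppose its gains in the supremum norm and in total variation are at most $b\ge1$. Suppose also that, for some $\kappa\ge1$, any $M$ ordered samples $Y$ of $Wu$ satisfy $|\nabla Y|_1\le\kappa\sqrt{MN}\,\|u\|_\infty$ whenever $u$ is a staircase with $N$ jumps. Then
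\begin{equation}\label{eq:interp}
\|Wu\|\le(54+12\log_2b)\,\kappa\,\|u\|\qquad\text{for all }u\in\mathcal V.
\end{equation}
To see this, let $\|u\|\le1$. We may take $u$ right-continuous. Let $u_j$ be the staircase that starts at zero and is reset to the current value of $u$ at the infimum of the times when the error exceeds $2^{-j}$, and so on repeatedly. Then $\|u-u_j\|_\infty\le2^{-j}$ and $u_0=0$. Each jump has size at least $2^{-j}$, so \eqref{eq:norm} allows at most $4^j$ jumps. Hence $u$ is the uniformly convergent sum of the staircases $a_j=u_j-u_{j-1}$. Each $a_j$ has at most $2\cdot4^j$ jumps, and
\[
\|a_j\|_\infty\le3\cdot2^{-j},\qquad\TV(a_j)\le12\cdot2^j.
\]
For $t_0\le\dots\le t_M$ and $j_0=\log_2\sqrt M$, the three hypotheses give
\[
\frac1{\sqrt M}\sum_{k=1}^M|Wa_j(t_k)-Wa_j(t_{k-1})|\le\min\{6\kappa,\ 12b\,2^{-|j-j_0|}\}.
\]
At most $2\log_2b+1$ indices satisfy $|j-j_0|\le\log_2b$, and the others contribute at most $48$. This proves \eqref{eq:interp}.

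In bounding $\gamma_q$, we may take $\Theta_0$ to be the identity. Since $s(t)\to1$, we have $\hat\rr\ge1$. By (A2) and \eqref{eq:flat}, the bound \eqref{eq:interp} applies with $\kappa=4\hat\rr^{\,q}$ and $b=\|g\|_1^q$. Taking $q$th roots gives $\rr\le\hat\rr$. Statements (i) and (ii) follow.

\medskip
\emph{Proof of (iii).} The upper bound is immediate. A unit sinusoid or square wave switched on for $N$ half-periods has norm $O(\sqrt N)$. For a sinusoid of frequency $\omega$, all but a bounded number of the corresponding peaks of $G^qu$ have modulus at least $|\hat g(\omega)|^q/2$, and they alternate in sign. Letting $N\to\infty$ gives $\gamma_q\ge c|\hat g(\omega)|^q$ with an absolute constant $c>0$. Hence $\rr\ge\|\hat g\|_\infty\ge\hat g(0)=1$.

If the order is at most two, then $g$ either changes sign at most once or is a damped sinusoid. In both cases, for any $0<b<\|g\|_1$, some unit square wave has a steady-state response with alternating peaks of modulus larger than $b$. Switch this wave on for $N$ half-periods. All but $N_0$ of the peaks still exceed $b$, where $N_0$ does not depend on $N$. A retiming turns the response into $\pm b$ times the same wave, switched on for at least $N-N_0$ half-periods. Repeating $q$ times and letting $N\to\infty$ gives $\gamma_q\ge cb^q$. Hence $\rr=\|g\|_1$.

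\medskip
\emph{Proof of the last assertion.} For $L$ a power of two, the Rudin--Shapiro signs $\epsilon_j=\pm1$ satisfy $|\sum_{j=0}^{L-1}\epsilon_jz^j|\le\sqrt{2L}$ on the unit circle \cite{rudin}. Put
\[
\phi=\one_{[0,1/2)}-\one_{[1/2,1)},\qquad h=\sum_{j=0}^{L-1}\epsilon_j\phi(\cdot-j).
\]
Then $\int h=0$ and $\|h\|_1=L$. Let $u$ be a staircase with $N$ jumps and $\|u\|_\infty\le1$. The function $\phi*u$ is supported on $N$ unit intervals, is bounded by $1$, and has derivative bounded by $4$. By Plancherel's theorem, $y=h*u$ satisfies $\|y\|_2\|\dot y\|_2\le8LN$. Using $|a-b|^2\le2\big|a|a|-b|b|\big|$, we get
\[
\sum_k|y(t_k)-y(t_{k-1})|^2\le2\TV(y|y|)\le32LN.
\]
By the Cauchy--Schwarz inequality, \eqref{eq:interp} applies to convolution with $h$, with $\kappa=6\sqrt L$ and $b=L$. The kernel $e^{-t}\one_{[0,\infty)}+L^{-3/4}h$ therefore has gain at most $1+O(L^{-1/4}\log L)$ on $\mathcal V$. Its integral is one and its $L^1$ norm is at least $L^{1/4}-1$. Approximating it in $L^1(0,\infty)$ by $e^{-t}$ times a polynomial, and normalizing the integral, completes the proof. \qed

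\section{Proof of Lemma~\ref{lem:paths}}

\emph{The families.} Put $\Lambda=100$ and $\epsilon=1/\Lambda$. For a compact interval $I$, let $\Lambda I$ be the concentric interval that is $\Lambda$ times as long. Three kinds of paths are defined together by finite recursion.
\begin{itemize}
\item A \emph{block in $I$} is either a constant path, or a concatenation of a block (the \emph{head}), a ramp (the \emph{body}) and a block (the \emph{tail}). Each of the three is in its own interval $J$, with $\Lambda J\subset I$.
\item A \emph{rising cluster in $Q$} is a concatenation of a rising ramp (the \emph{entry}), a block (the \emph{core}) and a rising ramp (the \emph{exit}), all in $Q$.
\item A \emph{rising ramp in $I$} is a concatenation of finitely many pieces. Each piece is constant, or is nondecreasing with values in an interval $Q\subset I$, or is a rising cluster in an interval $Q$ with $\Lambda Q\subset I$. The top of each of these intervals is at most the bottom of the next.
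\end{itemize}
Falling ramps and clusters are the mirror images under $f\mapsto-f$. A ramp is a rising or a falling ramp. A block or ramp in $I$ is also one in any larger interval.

A derivation of a path is a finite tree, whose nodes are subpaths with assigned intervals. We regard a constant node as a leaf unless stated otherwise. No restriction is placed on its value. By induction and continuity, every nonconstant node takes its values in its interval.

Let $\mathcal F$ consist of the nonconstant blocks in $\Lambda[0,1]$ with time interval $[0,1]$. Let $\mathcal Z$ consist of the nonconstant ramps in $[-1,1]$. Statement (i) is clear.

\medskip
\emph{Detours.} Let $Z\in\mathcal Z$, $0<w\le e$, and $J=[h-e,h+e]$. A \emph{detour} of amplitude $w$ starts at a point of $J$, moves monotonically to the start of $h+wZ$, follows that path, and moves monotonically to a point of $J$. A monotone path with values in $J$, padded by constants, is a block in $\Lambda J$. So a detour is a block in $\Lambda^2J$. As the core of a cluster with constant entry and exit, it is also a ramp in $\Lambda^3J$. This gives two insertion rules.
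\begin{itemize}
\item[(B1)] Suppose a node is a block or a body, its end values lie in $J$, and its parent's interval contains $\Lambda^4J$. Then it can be replaced by a detour with the same end values.
\item[(B2)] A monotone piece of a ramp with height $d\ge2\Lambda^3w$ can receive a detour at its middle level $h$.
\end{itemize}
For (B2), take $e=w$ and form a cluster in $\Lambda^2J$. The detour is its core, and the two parts of the piece inside $\Lambda^2J$ are its entry and exit.

Apply (B2) to every monotone leaf of a ramp, with $w=d/(2\Lambda^3)$ and $Z$ monotone from $-1$ to $1$. This multiplies the total variation by $1+2\Lambda^{-3}$. Iteration proves (ii).

\medskip
\emph{Finding room.} We need three further facts. Two time intervals \emph{overlap} if their intersection has positive length.

\begin{itemize}
\item[(B3)] The interval of a nonconstant block with oscillation $d$ contains the $15d$-neighborhood of its range.
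\end{itemize}
Indeed, one of its three parts has oscillation at least $d/3$, and the $\Lambda$-dilate of that part's range lies in the interval.

\begin{itemize}
\item[(B4)] Let $E$ be a time interval in a rising ramp, and suppose that every block below this ramp in the tree that overlaps $E$ lies in $E$. If the path descends by $d>0$ within $E$, then some cluster has its core in $E$, and its interval contains the $5d$-neighborhood of a value of that core.
\end{itemize}
Take a minimal time interval $E'\subset E$ over which the path descends by $d$. The oscillation on $E'$ is $d$. In any rising ramp containing $E'$, the ordering of the intervals forces $E'$ into a single cluster. Passing to entries and exits, we reach a cluster that contains $E'$, while its entry and exit do not. Its core overlaps $E'$, and so lies in $E$. One of its three parts descends by at least $d/3$ within $E'$. If this part is the core, use (B3). Otherwise, that descent lies in a smaller cluster. The interval of the smaller cluster has length at least $d/3$, and its $\Lambda$-dilate gives the required neighborhood. The mirror statement holds for falling ramps.

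\begin{itemize}
\item[(B5)] Suppose the interval of a block's parent contains the $\epsilon$-neighborhood of the block's range. Then the block can be modified, keeping its end values, to contain a detour of any amplitude $w\le\Lambda^{-13}$, with $h$ in its range.
\end{itemize}
If the oscillation of the block is at most $\Lambda^{-5}$, use (B1) with $e=\Lambda^{-5}$. Otherwise, by (B3), its own interval contains the $\Lambda^{-5}$-neighborhood of its range. If the end values of its body differ by at most $\Lambda^{-9}$, apply (B1) to the body with $e=\Lambda^{-9}$. If they differ by more, replace the body by a monotone path and use (B2).

\medskip
\emph{Proof of (iii).} Take $\delta=\Lambda^{-13}/3$. If $|f(b)-f(a)|\ge D/3$, pass to a subinterval with the same end values on which $f$ stays between them. Otherwise, pass to a subinterval with oscillation at least $D/3$ whose end values both equal $f(a)$ or both equal $f(b)$. The definitions are invariant under affine changes of the values. So it suffices to insert a detour of amplitude $w\le\Lambda^{-13}$ in two cases:
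\begin{itemize}
\item a \emph{return}, where $f(a)=f(b)=0$ and $\osc_{[a,b]}f=1$, and we need $h=0$;
\item a \emph{crossing}, where $f(a)=0$, $f(b)=1$ and $0\le f\le1$ on $[a,b]$, and we need $h\in[0,1]$.
\end{itemize}

Let $\mathcal B$ be the smallest block containing $[a,b]$. Call the blocks strictly below it \emph{sub-blocks}. A sub-block is \emph{large} if $f$ has oscillation at least $\epsilon$ on its intersection with $[a,b]$.

This intersection includes one end of the sub-block, say the right end. If the sub-block is large, pass to its tail for as long as the tail contains the intersection. We reach a block that contains the intersection and whose tail lies in $[a,b]$. By (B3), the interval of this block contains the $\epsilon$-neighborhood of its range. We call this tail the \emph{free block} of the large sub-block. For a left end, use heads instead.

If no sub-block containing $a$ or $b$ is large, remove all such sub-blocks from $[a,b]$, and let $E$ be the closure of what remains. Then $E$ is an interval in the body of $\mathcal B$, and its end values are within $\epsilon$ of $f(a)$ and $f(b)$. Since overlapping nodes are nested, every sub-block that overlaps $E$ lies in $E$.

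\medskip
\emph{The return.} We first find a block in $[a,b]$ whose parent's interval contains $[-\epsilon,\epsilon]$. If some large sub-block contains $a$ or $b$, its free block has this property. Otherwise, $f$ has oscillation at least $1-2\epsilon$ on $E$, and both end values are within $\epsilon$ of zero. So $f$ both rises and descends by at least $1/3$ within $E$. By (B4), some core in $E$ has a parent interval containing the $5/3$-neighborhood of a value in $[-1,1]$. This core has the required property.

Now set $f=0$ on $[a,b]$, keeping the tree and all its intervals. Each monotone leaf either becomes constant or remains monotone within its old range, so the derivation stays valid. By (B1), the block just found can be replaced by a detour at level zero.

\medskip
\emph{The crossing.} If some sub-block is large, apply (B5) to its free block. Suppose that none is large. If the body of $\mathcal B$ moves against its direction by $\epsilon$ within $E$, then (B4) gives a core to which (B5) applies. We may therefore assume that the body is rising and that all descents within $E$ are smaller than $\epsilon$.

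Consider the nonconstant clusters reached from the body by passing only to entries and exits. Call one an \emph{end cluster} if it contains $a$ or $b$ in its interior. Those containing $a$ are nested. Their intervals contain $0$, and the $\Lambda$-dilate of each lies in the preceding one. Hence at most one of these intervals has an endpoint in $(1/3,2/3)$. The same holds for $b$. So some open interval $U\subset(1/3,2/3)$ of length $1/9$ contains no endpoint of the interval of an end cluster. Let $U'$ be its closed middle third. Let $E'\subset E$ be a minimal time interval on which $f$ crosses $U'$ upward.

Start with the body as the current ramp. Suppose that one of its pieces is an end cluster overlapping $E'$. The interval of this cluster meets $U'$, and hence contains $U$. The other nonconstant pieces then take no values in $U$, so the cluster contains $E'$. If its entry or exit contains $E'$, continue with that ramp. Otherwise, its core overlaps $E'$. The core then lies in $E$, and its range is within $\epsilon$ of $U'$. Since $2\epsilon<1/27$, (B5) applies.

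The remaining possibility is that we reach a ramp containing $E'$ in which every cluster piece overlapping $E'$ lies in $[a,b]$. Enlarge $E'$ to include these clusters. Over the enlarged interval, $f$ increases by at least $1/27-2\epsilon>\epsilon$. Replace $f$ there by one increasing piece. This preserves the ordering of the intervals in the ramp, once those of any truncated monotone pieces are reduced to their ranges. Rule (B2) now inserts the detour. \qed

\end{document}
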